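# Learning Path Algorithms on Asymmetric Networks from Two Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much training data forces a norm-constrained graph neural network to execute a path algorithm on graphs of every size. We show that two labeled examples suffice, whatever the width of the network and the signs of its weights. This holds for additive dynamic programs built from minima, maxima and averages. For any number of Bellman–Ford steps, the examples have one and two nodes. It also holds for minimax paths, where examples with two and four nodes yield error $O(\varepsilon\log n)$ on all $n$-node networks from training error $\varepsilon$. We characterize the ordinal algorithms that a finite training set determines. Moreover, we prove that the examples must leave the range of the test data: inside that range, Bellman–Ford requires a number of examples that is a tower of exponentials in the depth.

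## 1. Introduction

In neural algorithmic reasoning, a graph neural network is fitted to the outputs of an algorithm on small inputs and is then run on large ones (Veličković et al., 2020; Xu et al., 2021). Fitting small inputs does not by itself control large ones (Yehudai et al., 2021). A basic problem is therefore to find how many examples, and of what size, force a network to be correct on all graphs.

Nerem et al. (2025) gave such a guarantee for $K$ steps of Bellman–Ford, using a training set that grows with $K$ and an $\ell_0$ penalty. Wittig et al. (2026) reduced that training set and made the penalty differentiable. They also proved a theorem for general algorithms, in which the penalty is the excess of a Lipschitz certificate over that of the target. Its training set, however, is a cover of the whole input space. Both works concern a fixed number of steps. Fetrat Qharabagh et al. (2026) obtain exact execution by training on local instructions, under bounded degree and finite precision. To our knowledge, it has remained open whether a bounded number of bounded-size examples can replace the cover for a general family of algorithms.

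Our approach comes from the study of asymmetric networks by Carlsson, Mémoli, Ribeiro and Segarra (2014). They prove that directed single linkage is determined by its values on two-node networks. An upper bound is read off a chain, and a lower bound comes from collapsing a cut onto two nodes. We regard the small networks in that proof as a training set. The obstacle is that the proof needs monotonicity, which a neural network with signed weights does not have. We show that *stability*, which they derive as a property of their method, can replace monotonicity. The price is that the small networks must carry values outside the range of the test data. Stability, in turn, can be certified from the norms of the weights.

We first find what small examples determine about a stable method (Section 3.2). We then show that two examples determine minimax paths on networks of any diameter (Section 3.3). The same comparison, made one layer at a time, gives two examples for dynamic programs such as Bellman–Ford and value iteration (Section 3.4). For Bellman–Ford, the resulting error is optimal up to a constant factor among all training sets of less than tower size (Section 3.5).

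Several ingredients are classical. Bounding a Lipschitz function between cones is due to McShane (1934). Crandall and Tartar (1980) related nonexpansiveness to monotonicity. The connection between finite sets of examples and homomorphism dualities is known for database queries (ten Cate and Dalmau, 2022). Monotone networks with max aggregation are known to respect homomorphisms (Wałęga and Cuenca Grau, 2026). Our guarantees apply to every network with small loss, and we do not analyze the optimizer that finds one. All proofs are collected in the supplementary material.

## 2. Preliminaries

A *network* $N=(X,A,x,x')$ consists of a finite set $X$, a possibly asymmetric function $A:X\times X\to\mathbb R$, and two distinct marked nodes. A *method* $F$ assigns a real number to each network. When the marks vary, we write this number as $F(A)(x,x')$. A *test network* has entries in $[0,1]$ and any number of nodes.

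A *chain* is a sequence of nodes, and its *cost* is the largest value of $A$ on its consecutive pairs. Let $A^{(k)}(x,x')$ be the least cost of a chain from $x$ to $x'$ with at most $k$ links. *Directed single linkage* (DSL), or the minimax path value, is the least cost $u^*(x,x')$ over all chains. On $n$ nodes, $u^*=A^{(n-1)}$. When $A$ has zero diagonal, we give $A^{(k)}$ and $u^*$ zero diagonal too.

We write $N\to N'$ if some map $\phi$ sends the marks of $N$ to those of $N'$ and satisfies $A'(\phi y,\phi y')\le A(y,y')$ for all $y,y'$. A *correspondence* between two sets is a relation that covers both. Between networks, it must also relate the first marks and the second marks. Its *distortion* is the largest $|A(y,y')-A'(p,p')|$ over related pairs $(y,p)$ and $(y',p')$.

An *example* is an input labeled with one number, the output of the target algorithm. A method *$\varepsilon$-fits* a set of examples if it errs by at most $\varepsilon$ on each. Throughout, $\varepsilon,\gamma\ge0$, vector norms are sup norms, and matrix norms are the induced ones.

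## 3. Learning from two examples

### 3.1. Stable methods

**Definition 1.** A method $F$ is *$\Lambda$-stable* if $|F(N)-F(N')|\le\Lambda\delta$ whenever $N$ and $N'$ admit a correspondence of distortion at most $\delta$.

A *pair network* starts from $h^0=A$ and computes
$$h^t(x,x')=U_t\Big(h^{t-1}(x,x'),\ \operatorname*{agg}_{y\in X}M_t\big(h^{t-1}(x,y),h^{t-1}(y,x')\big)\Big).$$
Each coordinate is aggregated by a minimum or a maximum. The last layer has scalar output.

**Proposition 1.** *If $M_t$ is $\mu_t$-Lipschitz and $U_t$ is $\lambda_t$-Lipschitz, then the pair network is $\Lambda$-stable with $\Lambda=\prod_t\lambda_t\max(1,\mu_t)$.*

For perceptrons with 1-Lipschitz activations, these constants are bounded by products of matrix norms. The MaxMin activation of Anil et al. (2019) computes maxima with constant one. Hence $A^{(2)}$ is computed, for zero diagonal, by a pair network with $\Lambda=1$.

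### 3.2. What small networks determine

We call a method $T$ an *ordinal algorithm* if it has the following two properties, which Carlsson et al. (2014) studied for DSL.

*(T1) Transformation.* If $N\to N'$ then $T(N)\ge T(N')$.

*(T2) Change of scale.* $T(\psi\circ A)=\psi(T(A))$ for every nondecreasing $\psi:\mathbb R\to\mathbb R$.

These conditions concern the target. They are not imposed on the learned method. For $m\ge2$, define
$$T_m^-(N)=\sup_{N\to N'}T(N'),\qquad T_m^+(N)=\inf_{N'\to N}T(N'),$$
where $N'$ ranges over networks with at most $m$ nodes. Let $\mathcal D_m$ be the finite set of examples with at most $m+1$ nodes whose entries lie all in $\{0,2\}$ or all in $\{-1,0\}$.

**Theorem 1.** *Let $T$ be an ordinal algorithm and put $\eta=\varepsilon+2\gamma$. If $F$ is $(1+\gamma)$-stable and $\varepsilon$-fits $\mathcal D_m$, then on every test network*
$$T_m^--\eta\ \le\ F\ \le\ T_m^++\eta .$$
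*Conversely, $T_m^-$ and $T_m^+$ are 1-stable and fit exactly every example with at most $m$ nodes. Consequently, some finite training set forces every 1-stable method that fits it to equal $T$ on test networks if and only if $T_m^-=T_m^+$ on test networks for some $m$.*

Theorem 1 identifies, up to one node, all that small examples reveal about a stable method. For DSL, two nodes give the exact lower bound, but no finite training set excludes a method that ignores long chains. We remove this obstruction by reapplying the trained method to its own output.

### 3.3. Directed single linkage on networks of every size

Fix $k\ge2$ and consider two examples in which all unlisted entries are zero.

*(E1) Cut example.* The nodes are $p,q$, marked in this order, and $A(p,q)=2$. The label is $2$.

*(E2) Chain example.* The nodes are $p_0,\dots,p_k,z$, the marks are $p_0,p_k$, and $A(p_{i-1},p_i)=-1$ for $1\le i\le k$. The label is $-1$.

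Given a test network $A_0=A$ with zero diagonal, let $A_{j+1}$ be $F(A_j)$ clipped to $[0,1]$, with zero diagonal.

**Theorem 2.** *Let $F$ be $(1+\gamma)$-stable and $\varepsilon$-fit (E1) and (E2). Put $\eta=\varepsilon+2\gamma$. For every test network with zero diagonal and $n\ge3$ nodes, off the diagonal,*
$$u^*-\eta\le F(A)\le A^{(k)}+\eta. \tag{1}$$
*Furthermore, for $J=\lceil\log_k(n-1)\rceil$,*
$$\|A_J-u^*\|_\infty\le J\eta. \tag{2}$$

With $k=2$, examples on two and four nodes control networks of every size and diameter. The bound depends on neither the width nor the depth of $F$.

**Remark 1 (The logarithm is needed).** The method $A^{(k+1)}+\varepsilon$ is 1-stable and $\varepsilon$-fits every example with at most $k+2$ nodes. Run it on a directed $n$-node path with links of weight $0$ and all other off-diagonal entries equal to $1$. After $j$ rounds, the entry from the first node to the last is at least $\min(1,j\varepsilon)$. It equals $1$ while $(k+1)^j<n-1$. Thus every number of rounds leaves an error of at least $\min\{1,\varepsilon\log_{k+1}(n-1)\}$.

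### 3.4. Dynamic programs

We now turn to sparse inputs and additive costs. Fix $r\ge1$. An *instance* has finitely many nodes with values $x(v)$, and finitely many links. A link $e$ has a weight $w(e)$ and tails $e_1,\dots,e_r$, and it enters one node. Every node is entered by some link. For $r=1$ this is a weighted directed graph.

A *program* is a sequence of operators $\oplus_1,\dots,\oplus_K\in\{\min,\max,\text{mean}\}$. It computes $x^0=x$ and
$$x^t(v)=\mathop{\oplus_t}_{e\text{ enters }v}\Big(w(e)+\sum_{i=1}^r x^{t-1}(e_i)\Big).$$
Means may use any probabilities attached to the instance. Bellman–Ford is the case $r=1$, $\oplus_t=\min$.

A *test instance* has values in $[0,R]$, where $R>0$, and weights in $[0,1]$. On it, $0\le x^t\le R_t$, where $R_0=R$ and $R_t=rR_{t-1}+1$.

The learner is a message-passing network with $h^0=x$ and
$$h^t(v)=U_t\Big(h^{t-1}(v),\ \operatorname*{agg}_{e\text{ enters }v}M_t\big(h^{t-1}(e_1),\dots,h^{t-1}(e_r),w(e)\big)\Big).$$
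Its output $F=h^K$ is scalar. Layer $t$ aggregates by the mean if $\oplus_t$ is the mean. Otherwise each coordinate uses a minimum or a maximum. The layers may share parameters.

**Definition 2.** Suppose that $U_t$ is $\lambda_t$-Lipschitz and that
$$\|\Delta M_t\|\le\mu_t\sum_i\|\Delta h_i\|+\nu_t|\Delta w|,$$
where $\Delta$ denotes the difference between two evaluations. Put $c_t=\prod_{s>t}\lambda_s\max(1,\mu_s)$. The *certificate* of the network is
$$\Lambda=\max\{c_0,\ \lambda_1\nu_1c_1,\ \dots,\ \lambda_K\nu_Kc_K\}.$$

For perceptrons the certificate is again computed from matrix norms. The program itself is a network with $\Lambda=1$.

The two examples have nodes $p_0,\dots,p_K,z$ and come in either of two shapes.

- In the *straight* shape, these nodes are distinct and $(a,b)=(R+R_K,\ 1)$.
- In the *folded* shape, $p_{t+\ell}=p_t$, where $\ell\le K$ is a period of the operator sequence, and $(a,b)=(R,\ 1+R_K)$.

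For $t\ge1$, the node $p_t$ is entered by one *chain link*, all of whose tails are $p_{t-1}$. An *idle link* has weight zero and all tails equal to $z$. One idle link enters $z$, and in the straight shape one enters $p_0$. Unlisted node values are zero.

*(E3) High example.* Here $x(p_0)=a$ and chain links weigh $b$. An idle link also enters $p_t$ whenever $\oplus_t=\max$.

*(E4) Low example.* Here $x(p_0)=R-a$ and chain links weigh $1-b$. An idle link also enters $p_t$ whenever $\oplus_t=\min$.

Only the node $p_K$ is labeled. Put $Y_0=a$, $Y_t=rY_{t-1}+b$ and $Z_t=Y_t-R_t\ge0$. Idle links offer the value zero. By induction, $x^t(p_t)$ equals $Y_t$ in (E3) and $-Z_t$ in (E4), so the labels are $Y_K$ and $-Z_K$.

**Theorem 3.** *Let a network with certificate at most $1+\gamma$ $\varepsilon$-fit (E3) and (E4), in either shape. Then at every node $v$ of every test instance,*
$$|F(v)-x^K(v)|\le\varepsilon+\gamma Y_K .$$

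Equivalently, the worst-case test error is at most the training objective
$$(\text{larger of the two training errors})+Y_K(\Lambda-1)_+ ,$$
whose minimum is zero. One labeled number cannot suffice, because a constant network fits it.

For Bellman–Ford we may take $\ell=1$. The high example is then a single node with a loop, since $z$ can be dropped. The low example has two nodes. These sizes do not depend on $K$, and $Y_K=(K+1)(R+K)$. The straight shape has $K+2$ nodes and gives the smaller constant $Y_K=2(R+K)$.

### 3.5. Optimality

The examples above contain values that no test instance has, and the guarantee degrades with $\gamma$. Both features are necessary. Let $\tau_0=2$ and $\tau_{t+1}=2^{\tau_t}-1$.

**Theorem 4.** *Consider $K$ steps of Bellman–Ford and a training set with arbitrary real values and weights. Suppose that it has fewer than $\tau_K-1$ examples, or that all its instances have fewer than $\tau_{K-1}$ nodes.*

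*(i) Some network with certificate at most $1+\gamma$ $\varepsilon$-fits the training set and errs by $\varepsilon+\gamma R/2$ on a test instance.*

*(ii) If all labels are nonnegative, some network with certificate $1$ fits the training set exactly and errs by $R/2$ on a test instance.*

For $R\ge K$, the two straight examples give error at most $\varepsilon+4\gamma R$. By part (i), no training set of less than tower size improves on this by more than a factor of eight.

Part (ii) applies to every training set made of test instances. Already for $K=4$, such a set needs at least $2^{127}-2$ examples to guarantee error below $R/2$. Thus, with unrestricted width, the very large training sets of the covering approach are unavoidable inside the test range. Two examples outside it replace them.

## 4. Applications

**Reachability and spanning trees.** Suppose that $\varepsilon+2\gamma<1/2$ in Theorem 2 and that $A$ has entries in $\{0,1\}$. By (1), rounding $F(A)$ to the nearest integer gives a matrix between $u^*$ and $A^{(k)}$. If we round after each round, then $J$ rounds return $u^*$ exactly. Constant training accuracy therefore yields exact directed reachability on all graphs.

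For arbitrary nonnegative weights, apply this procedure to the indicator of $A>\delta$. By (T2), it returns the indicator of $u^*>\delta$. Ranging over the weights $\delta$ recovers DSL exactly. For a symmetric network with distinct weights, this also gives the minimum spanning tree, whose edges are the pairs with $u^*=A$.

**Shortest paths.** Add loops of weight zero to a graph, and give the source value $0$ and all other nodes value $R$. Then Bellman–Ford stays in $[0,R]$ and reaches $\min(R,\text{distance})$ within $n-1$ steps. Apply the network of Theorem 3 to its own output $J$ times, clipping to $[0,R]$ each time. Bellman–Ford is nonexpansive in the node values, so the result is within $J(\varepsilon+\gamma Y_K)$ of $x^{JK}$.

If $R$ and the weights are multiples of $\delta$ and $\varepsilon+\gamma Y_K<\delta/2$, rounding after each application makes the computation exact at every diameter.

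**Games and decision processes.** Alternating minima and maxima evaluates finite-horizon games. Alternating means and maxima is finite-horizon value iteration. Both sequences have period two, so two examples with three nodes each suffice at any horizon. The case $r=2$ includes all-pairs shortest paths by repeated min-plus squaring.

## 5. Conclusion

We showed that the comparison with chains and two-node networks, which characterizes directed single linkage, survives when monotonicity is replaced by stability. As a result, two examples force a norm-constrained graph neural network to execute minimax paths or an additive dynamic program on inputs of every size. We characterized the ordinal algorithms that finite training sets determine, and we showed that the examples must leave the test range. The results do not cover sum aggregation or softmax attention, which are sensitive to duplicated nodes.

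## References

Anil, C., Lucas, J., and Grosse, R. Sorting out Lipschitz function approximation. *ICML*, 2019.

Carlsson, G., Mémoli, F., Ribeiro, A., and Segarra, S. Hierarchical quasi-clustering methods for asymmetric networks. *ICML*, 2014.

Crandall, M. G. and Tartar, L. Some relations between nonexpansive and order preserving mappings. *Proc. AMS*, 78, 1980.

Fetrat Qharabagh, M., Back de Luca, A., Giapitzakis, G., and Fountoulakis, K. Learning to execute graph algorithms exactly with graph neural networks. arXiv:2601.23207, 2026.

McShane, E. J. Extension of range of functions. *Bull. AMS*, 40, 1934.

Nerem, R. R., Chen, S., Dasgupta, S., and Wang, Y. Graph neural networks extrapolate out-of-distribution for shortest paths. arXiv:2503.19173, 2025.

ten Cate, B. and Dalmau, V. Conjunctive queries: unique characterizations and exact learnability. *ACM Trans. Database Syst.*, 47, 2022.

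Veličković, P., Ying, R., Padovano, M., Hadsell, R., and Blundell, C. Neural execution of graph algorithms. *ICLR*, 2020.

Wałęga, P. A. and Cuenca Grau, B. Preservation theorems for unravelling-invariant classes: a uniform approach for modal logics and graph neural networks. arXiv:2602.01856, 2026.

Wittig, S., Vasileiou, A., Nerem, R. R., Stoll, T., Geerts, F., Wang, Y., and Morris, C. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.

Xu, K., Zhang, M., Li, J., Du, S. S., Kawarabayashi, K., and Jegelka, S. How neural networks extrapolate: from feedforward to graph neural networks. *ICLR*, 2021.

Yehudai, G., Fetaya, E., Meirom, E., Chechik, G., and Maron, H. From local structures to size generalization in graph neural networks. *ICML*, 2021.

## A. Supplementary Material

### A.1. Proof of Proposition 1

We use one elementary fact repeatedly.

(∗) If two finite families of numbers admit a correspondence whose related members differ by at most $\delta$, then their minima differ by at most $\delta$, and so do their maxima.

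Fix a correspondence of distortion $\delta$ between two networks. Let $\delta_t$ be the largest $\|h^t(y,y')-h^t(p,p')\|$ over related pairs $(y,p)$ and $(y',p')$, so that $\delta_0=\delta$. Messages through related intermediate nodes differ by at most $\mu_t\delta_{t-1}$. By (∗), so do the aggregates. Hence $\delta_t\le\lambda_t\max(1,\mu_t)\delta_{t-1}$, and the claim follows by induction. ∎

### A.2. Proof of Theorem 1

The next lemma is the step at which stability replaces monotonicity. All maps in it send marks to marks.

**Lemma 1.** *Let $F$ be $(1+\gamma)$-stable, let $N=(X,A,x,x')$ be a test network, and let $t\in[0,1]$.*

*(a) Let $H$ have entries in $\{0,2\}$ and satisfy $F(H)\ge2-\varepsilon$. Suppose that $\phi$ maps $X$ onto the nodes of $H$, and that $A(y,y')\ge t$ whenever $H(\phi y,\phi y')=2$. Then $F(N)\ge t-\eta$.*

*(b) Let $L$ have entries in $\{-1,0\}$ and an unmarked node $z$ with zero row and column, and let $F(L)\le-1+\varepsilon$. Suppose that $\phi$ maps the other nodes of $L$ into $X$, and that $A(\phi p,\phi p')\le t$ whenever $L(p,p')=-1$. Then $F(N)\le t+\eta$.*

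*Proof.* For (a), use the graph of $\phi$ as the correspondence. An entry $2$ of $H$ is compared with a number in $[t,1]$, and an entry $0$ with a number in $[0,1]$. The distortion is thus at most $\max(2-t,1)=2-t$. Therefore
$$F(N)\ge2-\varepsilon-(1+\gamma)(2-t)\ge t-\eta .$$

For (b), relate each $p\ne z$ to $\phi p$, and relate $z$ to every node of $X$. An entry $-1$ is compared with a number in $[0,t]$, and an entry $0$ with a number in $[0,1]$. The distortion is at most $1+t$. Therefore
$$F(N)\le-1+\varepsilon+(1+\gamma)(1+t)\le t+\eta .\qquad∎$$

We return to the theorem. Applying (T2) to the function that clips to $[\min A,\max A]$ shows that $T(N)$ lies in this interval. By (T1) and comparison with constant two-node networks,
$$\min A\le T_m^-\le T\le T_m^+\le\max A .$$
In particular, on a test network it suffices to consider those $N'$ in the definitions of $T_m^\pm$ with $t=T(N')\in[0,1]$.

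*Lower bound.* Suppose that $N\to N'$ by $\phi$, where $N'$ has at most $m$ nodes. Let $N''$ be the subnetwork of $N'$ on the image of $\phi$. The inclusion gives $N''\to N'$, so $T(N'')\ge t$. Form $H$ from $N''$ by replacing entries at least $t$ by $2$ and the others by $0$. Then $H\in\mathcal D_m$, and its label is $2$ by (T2). Since $\phi$ does not increase entries, Lemma 1(a) gives $F(N)\ge t-\eta$. Take the supremum over $N'$.

*Upper bound.* Suppose that $N'\to N$. Replace the entries of $N'$ that are at most $t$ by $-1$ and the others by $0$. By (T2), the result has label $-1$. Add a node $z$ with zero row and column to obtain $L\in\mathcal D_m$. By (T1) the label of $L$ is at most $-1$, and hence it equals $-1$. Lemma 1(b) gives $F(N)\le t+\eta$. Take the infimum over $N'$.

*Converse.* The identity map shows that $T_m^\pm=T$ on networks with at most $m$ nodes. Both $T_m^\pm$ satisfy (T1), by composition of maps. Both commute with adding a constant to all entries, by (T2).

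Any method with these two properties is 1-stable. Indeed, a correspondence of distortion $\delta$ between $N$ and $N'$ contains the graph of a map that sends marks to marks. This map shows $N+\delta\to N'$, and symmetrically $N'+\delta\to N$.

Finally, if $T_m^-=T_m^+$ on test networks, the first part with $\eta=0$ shows that $\mathcal D_m$ determines $T$. If a finite training set determines $T$, let $m\ge2$ bound the sizes of its examples. Both $T_m^\pm$ fit it, so both equal $T$ on test networks. ∎

### A.3. Proof of Theorem 2

Fix $x\ne x'$ and put $t=u^*(x,x')$. Following the cut argument of Carlsson et al. (2014), let $S$ consist of $x$ and the nodes reached from $x$ by a chain of cost less than $t$. Then $x'\notin S$, and $A(y,y')\ge t$ for all $y\in S$ and $y'\notin S$. Map $S$ to $p$ and its complement to $q$. Lemma 1(a), applied to (E1), gives the left inequality of (1).

Now put $t=A^{(k)}(x,x')$. The diagonal is zero, so an optimal chain can be padded to $x=x_0,\dots,x_k=x'$ without changing its cost. Lemma 1(b), applied to (E2) with $\phi(p_i)=x_i$, gives the right inequality of (1).

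Clipping preserves both inequalities, since $u^*$ and $A^{(k)}$ lie in $[0,1]$. We claim that
$$u^*-j\eta\le A_j\le A^{(k^j)}+j\eta .$$
This holds for $j=0$. Chain costs are monotone in the entries and commute with adding constants. Thus, if the claim holds for $j$, then
$$u^*(A_j)\ge u^*(u^*)-j\eta=u^*-j\eta,\qquad A_j^{(k)}\le A^{(k^{j+1})}+j\eta .$$
Applying (1) to $A_j$ proves the claim for $j+1$. Since $k^J\ge n-1$, we have $A^{(k^J)}=u^*$, and (2) follows. ∎

### A.4. Proof of Theorem 3

For a node $v$ of a test instance and a node $v'$ of an example, and for links $e,e'$ of the two instances, define
$$D_t(v,v')=\frac{c_t\|h^t(v)-h^t(v')\|}{1+\gamma},\qquad g_t(e,e')=|w(e)-w(e')|+\sum_iD_{t-1}(e_i,e_i').$$
Definition 2 gives $D_0(v,v')\le|x(v)-x(v')|$. It also gives $c_t\lambda_t\le c_{t-1}$, $c_t\lambda_t\mu_t\le c_{t-1}$ and $c_t\lambda_t\nu_t\le1+\gamma$. Hence
$$D_t(v,v')\le\max\{D_{t-1}(v,v'),\ G\}, \tag{3}$$
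where $G$ may be taken as follows.

- At a min or max layer, $G$ is the largest $g_t$ over any correspondence between the links entering $v$ and those entering $v'$. This is (∗).
- At a mean layer where one link $e'$ enters $v'$, $G$ is the mean of $g_t(e,e')$ over the links $e$ entering $v$.
- At every layer, $G$ is the largest $g_t$ over all pairs of entering links.

*Step 1: two crude bounds.* Suppose that all values within $t$ steps upstream of $v'$ lie in $[0,R]$, and all weights there lie in $[0,1]$. Induction on (3), with the third choice of $G$, gives
$$D_t(v,v')\le R_t. \tag{4}$$
In a folded example, all values lie in $[0,R]$, and every weight is within $b$ of every test weight. The same induction gives, for every node $v'$ of such an example,
$$D_t(v,v')\le Y_t. \tag{5}$$

*Step 2: the side terms.* We have $Z_0=a-R$ and $Z_t=rZ_{t-1}+b-1$. In both shapes, therefore, $Z_t\ge R_K\ge R_t$ for $1\le t\le K$.

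The bound (4) applies to $z$ at all times. Hence, for any idle link $e^\circ$ and any test link $e$,
$$g_t(e,e^\circ)\le1+rR_{t-1}=R_t\le Z_t. \tag{6}$$
We also have
$$D_{t-1}(v,p_t)\le Z_t. \tag{7}$$
In the straight shape, (7) follows from (4). Indeed, $p_0$ is not within $t-1$ steps upstream of $p_t$, and all weights are $0$ or $1$. In the folded shape, it follows from (5), because $Y_{t-1}\le Y_t-b\le Y_t-R_t=Z_t$.

*Step 3: the exact bounds.* We prove by induction on $t$ that, for every test node $v$,
$$D_t(v,p_t)\le Y_t-x^t(v)\ \text{ in (E3)},\qquad D_t(v,p_t)\le Z_t+x^t(v)\ \text{ in (E4)}. \tag{8}$$
At $t=0$ the right sides equal $|x(v)-x(p_0)|$, so (8) holds.

Let $t\ge1$. Both right sides of (8) are at least $Z_t$, because $0\le x^t(v)\le R_t$. By (6) and (7), the idle links and the first term in (3) satisfy the required bounds.

Let $e^*$ be the chain link entering $p_t$. For a link $e$ entering $v$, put $y(e)=w(e)+\sum_ix^{t-1}(e_i)$. The induction hypothesis gives, in (E3),
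$$g_t(e,e^*)\le b-w(e)+\sum_i\big(Y_{t-1}-x^{t-1}(e_i)\big)=Y_t-y(e),$$
and, in (E4),
$$g_t(e,e^*)\le w(e)+b-1+\sum_i\big(Z_{t-1}+x^{t-1}(e_i)\big)=Z_t+y(e).$$
There are three cases.

- If $\oplus_t$ is the mean, only $e^*$ enters $p_t$. Averaging these bounds over $e$ gives (8).
- If $\oplus_t=\min$ in (E3), or $\oplus_t=\max$ in (E4), again only $e^*$ enters $p_t$. Relate every $e$ to $e^*$. The largest of the bounds is the right side of (8).
- If $\oplus_t=\max$ in (E3), or $\oplus_t=\min$ in (E4), an idle link also enters $p_t$. Relate $e^*$ to one link with $y(e)=x^t(v)$, and relate the idle link to every $e$. This is a correspondence, and (8) follows.

*Step 4: conclusion.* Write $\xi=x^K(v)\in[0,R_K]$ and recall that $c_K=1$. By (8) and the fit on (E3),
$$F(v)\ge Y_K-\varepsilon-(1+\gamma)(Y_K-\xi)\ge\xi-\varepsilon-\gamma Y_K .$$
By (8) and the fit on (E4),
$$F(v)\le-Z_K+\varepsilon+(1+\gamma)(Z_K+\xi)\le\xi+\varepsilon+\gamma Y_K .\qquad∎$$

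### A.5. Proof of Theorem 4

Let $\mathcal T_0=\{0,R\}$, and let $\mathcal T_t$ consist of the nonempty subsets of $\mathcal T_{t-1}$. Then $|\mathcal T_t|=\tau_t$. On any instance, define $d_s(v)=|x(v)-s|$ for $s\in\mathcal T_0$. For $s\in\mathcal T_t$ with $t\ge1$, define
$$d_s(v)=\max\Big\{\max_{\sigma\in s}\min_u d_\sigma(u),\ \max_u\min_{\sigma\in s}d_\sigma(u)\Big\},$$
where $u$ ranges over the in-neighbors of $v$.

One network computes $x^t$ and all $d_s$, $s\in\mathcal T_t$, at layer $t$. Its message coordinates are:

- $x^{t-1}+w$, aggregated by a minimum;
- each $d_\sigma$, aggregated by a minimum;
- each $\min_{\sigma\in s}d_\sigma$, aggregated by a maximum.

Its update takes maxima of coordinates. We may therefore take $\lambda_t=\mu_t=\nu_t=1$.

We claim that distinct $s,s'\in\mathcal T_t$ satisfy
$$d_s(v)+d_{s'}(v)\ge R. \tag{9}$$
For $t=0$ this is the triangle inequality. For $t\ge1$, exchange $s$ and $s'$ if necessary and choose $\sigma\in s\setminus s'$. Some in-neighbor $u$ has $d_\sigma(u)\le d_s(v)$. For this $u$, some $\sigma'\in s'$ has $d_{\sigma'}(u)\le d_{s'}(v)$. Since $\sigma\ne\sigma'$, induction gives (9).

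Next, form a test instance on the disjoint union of $\mathcal T_0,\dots,\mathcal T_K$. The two nodes of $\mathcal T_0$ have values $0$ and $R$ and carry loops. Every other node $s$ has value $R$ and is entered by one link from each of its elements. All weights are zero. By induction, $d_s(s)=0$ for every $s$. Moreover, $x^K(s)=0$ for all $s\in\mathcal T_K$ except the iterated singleton of $R$.

There is an $s\in\mathcal T_K$ with $x^K(s)=0$ such that $d_s\ge R/2$ at every labeled training node. To see this, suppose first that there are fewer than $\tau_K-1$ examples. By (9), each labeled node has $d_s<R/2$ for at most one $s$, so a suitable $s$ remains. Suppose instead that all training instances have fewer than $\tau_{K-1}$ nodes, and take $s=\mathcal T_{K-1}$. If $d_s(v)<R/2$, then for each $\sigma\in\mathcal T_{K-1}$ some in-neighbor of $v$ has $d_\sigma<R/2$. These in-neighbors are distinct by (9), which is impossible.

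For (i), let the last update output
$$F=x^K+\varepsilon+\gamma\,(R/2-d_s)_+ .$$
Then $\lambda_K\le1+\gamma$, so the certificate is at most $1+\gamma$. The error is $\varepsilon$ on every example and $\varepsilon+\gamma R/2$ at the test node $s$.

For (ii), let it output
$$F=\max\{x^K,\ R/2-d_s\}.$$
The certificate is $1$. On every example $x^K\ge0\ge R/2-d_s$, so the fit is exact. At the test node $s$, the output is $R/2$ while $x^K(s)=0$. ∎
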